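# A composite iterative algorithm without a common solution: a step size criterion and the sharp rate of escape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a composite Mann iteration for two accretive operators and a nonexpansive mapping. No common solution is assumed, only that the iteration operator has a fixed point for each constant step size in the admissible interval. A sequence of steps $r_n$ guarantees weak convergence, for all such problems in uniformly convex and 2-uniformly smooth Banach spaces and all weights bounded away from 0 and 1, if and only if $\sum|r_n-r|<\infty$ for some $r$. For every other sequence, suitable weights and two proximal mappings on $\mathbb R^4$ send the iterates to infinity. If the fixed points can be chosen with norm at most $R$ and the weight is a constant $\alpha$, then $\|x_n\|^2\le\|x_0\|^2+KR^2n(1-\alpha)/\alpha$, where $K$ is the smoothness constant. The coefficient of $n$, with $K=p-1$, is best possible in every $L_p$ space of dimension at least four, $2\le p<\infty$.

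**Keywords:** Accretive operator, nonexpansive operator, inconsistent problem, variable step size, uniformly smooth.

**2020 MSC:** 47H06, 47H09, 47J25, 90C25.

## 1. Introduction and preliminaries

Splitting algorithms are usually analyzed under the assumption that their component problems have a common solution. This is often hard to check, so it matters what an algorithm does when the assumption fails.

A real Banach space $E$, with normalized duality mapping $j$, is *2-uniformly smooth with constant $K$* if
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+K\|y\|^2,\qquad\forall x,y\in E.\tag{1.1}$$
One may take $K=1$ in Hilbert spaces and $K=p-1$ in $L_p$, $2\le p<\infty$; see [12]. An operator $B$ is *m-accretive* if each resolvent $J_r=(I+rB)^{-1}$, $r>0$, is an everywhere defined nonexpansive mapping. A mapping $A:E\to E$ is *$\beta$-inverse strongly accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$.

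Throughout, $E,A,B$ are as above, $T:E\to E$ is nonexpansive, and $0<a<b<2\beta/K$. If $A=0$, there is no upper restriction on $b$. By (1.1), the mappings
$$S_r=TJ_r(I-rA),\qquad r\in[a,b],$$
are nonexpansive. We consider the algorithm
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S_{r_n}x_n,\qquad r_n\in[a,b],\quad n\ge0.\tag{1.2}$$
The weights are called *admissible* if $0<\inf\alpha_n\le\sup\alpha_n<1$. We write $\lambda_n=1-\alpha_n$.

Zhao [14] proved that (1.2) converges weakly, for all admissible weights and arbitrary steps, if $E$ is also uniformly convex and $(A+B)^{-1}(0)\cap\mathrm{Fix}(T)\ne\emptyset$. For a constant step $r$, it suffices that $S_r$ has a fixed point (Lemma 1.1 below; see [3] for compositions of two resolvents). This suggests replacing the common solution by one of the following hypotheses.

- **(H)** $S_r$ has a fixed point for every $r\in[a,b]$.
- **(H$_R$)** $S_r$ has a fixed point of norm at most $R$ for every $r\in[a,b]$.

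Perturbation results for the Mann iteration [5, 13] give convergence under (H) when $\sum|r_n-r|<\infty$ for some $r$. There are reasons to hope for more. The non-stationary Douglas–Rachford method converges with steps of bounded variation [6]. Arbitrary products of projections onto finitely many affine subspaces of $\mathbb R^d$ have bounded orbits, even without a common point [7]; see [10] for extensions and their limitations. It is true that alternating projections are unbounded when the distance between two convex sets is not attained [1]. However, that example switches between two unrelated mappings. In (1.2) only a step size changes, and (H) also constrains every intermediate step.

Our aim is to determine how far Zhao's theorem extends in this direction. We show that, if all admissible weights are allowed, the summability condition is necessary even for boundedness in $\mathbb R^4$ under (H$_R$). For monotone steps it is necessary for each fixed choice of admissible weights. We then find the worst growth of the iterates under (H$_R$) in $L_p$, $2\le p<\infty$, including the constant, for constant weights and dimension at least four. To our knowledge, these lower bounds are new.

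Some ingredients have well-known relatives. The first construction combines a constraint that drags one coordinate behind another, as in Moreau's sweeping process [8], with an oscillating path of minimizers, a phenomenon studied in [4]. Lemma 1.3 is a two-point form of the martingale estimate for smooth norms [9].

In a Hilbert space, $\mathrm{prox}_f=(I+\partial f)^{-1}$, and $\iota_D$ and $N_D$ denote the indicator function and normal cone of $D$. We use standard subdifferential calculus from [2].

**Lemma 1.1** ([11]). *Let $E$ be uniformly convex with a Fréchet differentiable norm, and let $S:E\to E$ be nonexpansive with a fixed point. For admissible weights, the sequence $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n$ converges weakly to a fixed point of $S$.*

The next lemma is the standard perturbation argument; compare [5, 13].

**Lemma 1.2.** *Let $E$ be uniformly convex and 2-uniformly smooth. If the weights are admissible, $\sum|r_n-r|<\infty$ and $\mathrm{Fix}(S_r)\neq\emptyset$, then (1.2) converges weakly to a fixed point of $S_r$.*

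*Proof.* If $y=J_r(x-rAx)$ and $v=(x-y)/r$, then $v-Ax\in By$. Hence $y=J_s(y+sv-sAx)$, and
$$\|S_sx-S_rx\|\le\frac{|s-r|}{r}\,\|x-J_r(x-rAx)\|.\tag{1.3}$$
For $z\in\mathrm{Fix}(S_r)$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\|S_{r_n}z-S_rz\|$, so $\{x_n\}$ is bounded. By (1.3),
$$\tau_m=\sum_{n\ge m}\|S_{r_n}x_n-S_rx_n\|\to0.$$
The Mann sequence for $S_r$ started from $x_m$ at time $m$ stays within $\tau_m$ of $\{x_n\}_{n\ge m}$. By Lemma 1.1, it converges weakly to some $z_m\in\mathrm{Fix}(S_r)$. Every weak cluster point of $\{x_n\}$ is therefore within $\tau_m$ of $z_m$, for all $m$. So there is exactly one such point, and it lies in the closed set $\mathrm{Fix}(S_r)$. □

**Lemma 1.3.** *Let $E$ satisfy (1.1), and let $\alpha\in(0,1)$ and $c\ge0$. If $\|y-z\|^2\le\|x-z\|^2+c$, then*
$$\|\alpha x+(1-\alpha)y\|^2\le\|x\|^2+K\frac{1-\alpha}{\alpha}\|z\|^2+c.$$

*Proof.* Put $\lambda=1-\alpha$. Since $\alpha x+\lambda y=\alpha(x+\frac\lambda\alpha z)+\lambda(y-z)$, convexity bounds the left side by
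$$\alpha\|x+\tfrac\lambda\alpha z\|^2+\lambda\|x-z\|^2+c.$$
Apply (1.1) to both terms. The linear terms cancel, and $\lambda^2/\alpha+\lambda=\lambda/\alpha$. □

## 2. Main results

**Theorem 2.1.** *Let $\{\alpha_n\}$ be admissible and $\{r_n\}\subset[a,b]$. Suppose that there is no real $r$ for which the series $\sum(1-\alpha_n)(r_n-r)$ converges. Then there are proper lower semicontinuous convex functions $f,g$ on Euclidean $\mathbb R^4$, both attaining their minima and with $g$ finite, such that the following hold for $T=\mathrm{prox}_f$, $B=\partial g$ and $A=0$.*

1. *For every $s>0$, the mapping $S_s=TJ_s$ has a fixed point of norm at most $3$. In particular, the algorithm converges for every constant step.*
2. *With the steps $\{r_n\}$, we have $\|x_n\|\to\infty$ for every $x_0$.*

*Proof.* Denote the coordinate functionals by $u,v,w,t$ and the unit vectors by $e_1,\dots,e_4$. Define the closed convex set
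$$D=\{(u,v,w,t):\ |u|\le1,\ |v|\le2,\ |v-w|+\exp(-t)\le1\}.$$
We shall make $v$ oscillate. The last constraint then drags $w$ back and forth, and each movement of $w$ increases $t$.

**Step 1. The operators.** Let $r\in\mathbb R$, let $d\ne0$ lie in the span of $e_1,e_2$, and let $\varphi$ be a finite convex function depending only on $(u,v)$. These will be chosen later. Put
$$f=\varphi+\iota_D+r\langle d,\cdot\rangle,\qquad g=\max\{M-\langle d,\cdot\rangle,0\},\qquad M=\max_D\langle d,\cdot\rangle+b\|d\|^2.$$

A point $x$ is fixed by $S_s$ exactly when $0\in\partial f(x)+x-J_sx$. This means that $x$ minimizes $f+G_s$, where
$$G_s(x)=\min_y\{sg(y)+\tfrac12\|x-y\|^2\}.$$
On $D$, the function $f+G_s$ is a continuous function of $(u,v)$ alone. Minimize it over $[-1,1]\times[-2,2]$ and take the point $(u,v,v,0)\in D$. This proves assertion 1, the convergence following from Lemma 1.1. The same argument gives a minimizer of $f$, and $g$ clearly has one.

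All $S_s$ are nonexpansive, so it suffices to prove assertion 2 for $x_0=0\in D$. Then every $x_n$ lies in $D$. Since $J_sx=x+\min\{s,g(x)/\|d\|^2\}d$, we have $J_sx=x+sd$ for $x\in D$ and $s\le b$. With $\delta_n=r_n-r$, the algorithm becomes
$$y_n=\mathrm{prox}_{\varphi+\iota_D}(x_n+\delta_nd),\qquad x_{n+1}=x_n+\lambda_n(y_n-x_n).\tag{2.1}$$
The point $e_4$ satisfies all constraints of $D$ strictly. The optimality condition for $y_n$ therefore gives
$$y_n-x_n=\delta_nd-\xi_n-\mu_ne_1-\nu_ne_2-\kappa_n\big(\sigma_n(e_2-e_3)-\exp(-t(y_n))e_4\big),\tag{2.2}$$
where
$$\xi_n\in\partial\varphi(y_n),\quad\mu_n\in N_{[-1,1]}(u(y_n)),\quad\nu_n\in N_{[-2,2]}(v(y_n)),\quad\kappa_n\ge0,\quad|\sigma_n|\le1.$$

**Step 2. Oscillation implies escape.** We claim that $t(x_n)\to\infty$ provided that
$$v(y_n)\ge\tfrac32\ \text{ infinitely often}\quad\text{and}\quad v(y_n)\le-\tfrac32\ \text{ infinitely often}.\tag{2.3}$$
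The last two coordinates of (2.2) give
$$|w(y_n)-w(x_n)|\le\kappa_n,\qquad t(y_n)-t(x_n)=\kappa_n\exp(-t(y_n)).$$
Thus $t(x_n)$ is nondecreasing. Suppose that it is bounded. Since $\inf\lambda_n>0$, the series $\sum(t(y_n)-t(x_n))$ converges. Hence $t(y_n)$ is bounded and $\sum\kappa_n<\infty$. It follows that $w(x_n)$ and $w(y_n)$ converge. This contradicts (2.3), because $|v-w|\le1$ on $D$.

It remains to choose $r,d,\varphi$ so that (2.3) holds. Write $\Sigma_n=\sum_{k<n}\lambda_k(r_k-r)$.

**Step 3. Oscillating partial sums.** Suppose that there are $r$ and $c>0$ such that each of the inequalities
$$\Sigma_n-\Sigma_m\ge c,\qquad\Sigma_n-\Sigma_m\le-c$$
has solutions $n>m$ with $m$ arbitrarily large. Take $\varphi=0$ and $d=(11/c)e_2$. Apply $v+w$ to (2.2), multiply by the weights $\lambda_k$ and sum. Since $|v+w|\le5$ on $D$,
$$\Big|\frac{11}{c}(\Sigma_n-\Sigma_m)-\sum_{k=m}^{n-1}\lambda_k\nu_k\Big|\le10.$$
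So $\nu_k$ is positive infinitely often and negative infinitely often. At those indices $v(y_k)=2$ and $v(y_k)=-2$, respectively. This gives (2.3).

**Step 4. The remaining case.** Assume that Step 3 does not apply. Then $\{r_n\}$ converges, since otherwise any $r$ strictly between its lower and upper limits would work in Step 3 with $n=m+1$. Let $r=\lim r_n$, so that $\delta_n\to0$.

Since Step 3 fails for this $r$, either
$$\liminf_{n>m\to\infty}(\Sigma_n-\Sigma_m)\ge0\qquad\text{or}\qquad\limsup_{n>m\to\infty}(\Sigma_n-\Sigma_m)\le0.$$
In both cases $\Sigma_n$ has a limit in $[-\infty,\infty]$, and by hypothesis this limit is infinite. Choose $d=\pm e_1$ according to its sign. Then
$$\delta_nd=\delta_n'e_1,\qquad\delta_n'\to0,\qquad\sum_{k<n}\lambda_k\delta_k'\to+\infty.$$

For positive numbers $\varepsilon_1,\varepsilon_2,\dots$, define
$$\ell_i=u-4^{-i}\Big(1+\frac{(-1)^iv}{4}\Big),\qquad\varphi_k=\sum_{i=1}^k\varepsilon_i\max\{\ell_i,0\}.$$

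*Claim. For any $k\ge1$ and any $\varepsilon_1,\dots,\varepsilon_k>0$, the iteration (2.1) with $\varphi=\varphi_k$ satisfies $v(y_n)=2(-1)^k$ infinitely often.*

Let $Z=\{x\in D:\ell_k(x)\le0\}$, a closed convex set containing $0$. On $D$, the function $u-\ell_i$ takes values in $[\frac124^{-i},\frac324^{-i}]$. Consequently,
$$u\le\tfrac38\quad\text{and}\quad\ell_i\le-\tfrac124^{-k}\ \ (i<k)\qquad\text{on }Z.\tag{2.4}$$
In particular, $\varphi_k=0$ on $Z$. Lowering the first coordinate shows that
$$\mathrm{dist}(y,Z)\le\max\{\ell_k(y),0\}\le1,\qquad\forall y\in D.$$
Hence $\varphi_k(y)\ge\varepsilon_k\,\mathrm{dist}(y,Z)^2$ on $D$.

If $y=\mathrm{prox}_{\varphi_k+\iota_D}(x)$ and $z\in Z$, the subgradient inequality gives $\|y-z\|^2+2\varphi_k(y)\le\|x-z\|^2$. With $\rho=(1+2\varepsilon_k)^{-1/2}<1$, we obtain
$$\mathrm{dist}(y_n,Z)\le\rho\big(\mathrm{dist}(x_n,Z)+|\delta_n'|\big).$$
By convexity of the distance function,
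$$\mathrm{dist}(x_{n+1},Z)\le\big(1-\lambda_n(1-\rho)\big)\mathrm{dist}(x_n,Z)+|\delta_n'|.$$
Both distances therefore tend to zero. By (2.4), for all large $n$ we have $u(y_n)<1$ and $\ell_i(y_n)<0$ for $i<k$. For these $n$, we have $\mu_n\le0$, and $\xi_n$ is a multiple of
$$\nabla\ell_k=e_1-(-1)^k4^{-k-1}e_2.$$

The linear functional $\Lambda=4^{-k-1}u+(-1)^k(v+w)$ vanishes on $\nabla\ell_k$, $e_2-e_3$ and $e_4$. If the claim were false, then $(-1)^k\nu_n\le0$ for all large $n$. By (2.2), we would eventually have
$$\Lambda(x_{n+1})-\Lambda(x_n)\ge4^{-k-1}\lambda_n\delta_n'.$$
Then $\Lambda(x_n)\to\infty$, although $\Lambda$ is bounded on $D$. This proves the claim.

**Step 5. Choice of the coefficients.** Write $y_n^{(k)}$ for the points obtained with $\varphi_k$. Put $\varepsilon_1=1$ and $n_0=0$. Given $\varepsilon_1,\dots,\varepsilon_k$, use the claim to choose $n_k>n_{k-1}$ with $v(y_{n_k}^{(k)})=2(-1)^k$, and put
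$$\varepsilon_{k+1}=\frac{2^{-k-2}}{n_k+1}.$$
Let $\varphi=\lim_k\varphi_k$. Each $\ell_i$ is 2-Lipschitz, so $\varphi-\varphi_k$ is a finite convex function with Lipschitz constant at most
$$L_k=2\sum_{i>k}\varepsilon_i\le\frac1{2(n_k+1)}.$$
By the sum rule, for each $x$ there is $\xi$ with $\|\xi\|\le L_k$ and
$$\mathrm{prox}_{\varphi+\iota_D}(x)=\mathrm{prox}_{\varphi_k+\iota_D}(x-\xi).$$
Induction in (2.1) now gives $\|y_n-y_n^{(k)}\|\le(n+1)L_k$. Thus $(-1)^kv(y_{n_k})\ge\frac32$ for every $k$. This is (2.3), and the proof is complete. □

We can now characterize the step sequences for which the common solution can be replaced by (H).

**Theorem 2.2.** *For a sequence $\{r_n\}\subset[a,b]$, the following are equivalent.*

1. *$\sum|r_n-r|<\infty$ for some $r$.*
2. *In every uniformly convex and 2-uniformly smooth Banach space, for all $T,A,B$ satisfying $b<2\beta/K$ and* (H)*, all admissible weights and all $x_0$, the sequence (1.2) converges weakly.*
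3. *In Euclidean $\mathbb R^4$, whenever $A=0$, $B$ is a subdifferential, $T$ is a proximal mapping and* (H$_3$) *holds, the sequence (1.2) is bounded for all admissible weights and all $x_0$.*

*Proof.* Lemma 1.2 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 1 fails. By Theorem 2.1, it suffices to find admissible weights for which $\sum\lambda_n(r_n-r)$ converges for no $r$.

If $\sum(r_n-r)$ converges for no $r$, take $\lambda_n=\frac12$. Otherwise this series converges conditionally for $r=\lim r_n$. Take $\lambda_n=\frac12+\frac14\mathrm{sgn}(r_n-r)$. Then
$$\sum_{k<n}\lambda_k(r_k-r)=\frac12\sum_{k<n}(r_k-r)+\frac14\sum_{k<n}|r_k-r|\to\infty.$$
For $r'\ne r$, the terms $\lambda_n(r_n-r')$ do not tend to zero. □

For monotone steps, the weights need not be varied.

**Corollary 2.3.** *Fix admissible weights and a monotone sequence $\{r_n\}\subset[a,b]$ with limit $r$. Each of statements 2 and 3 of Theorem 2.2 holds for these weights if and only if $\sum|r_n-r|<\infty$.*

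*Proof.* The numbers $r_n-r$ have one sign, so $\sum\lambda_n(r_n-r)$ converges exactly when $\sum|r_n-r|<\infty$. Apply Lemma 1.2 and Theorem 2.1. □

For example, $\alpha_n=\frac12$ and $r_n=1+\frac1{n+1}$ give unbounded iterates on a problem for which every constant step converges. In particular, bounded variation of the steps is not sufficient.

Next, we determine how fast the iterates can escape.

**Theorem 2.4.**

1. *Let $E$ be 2-uniformly smooth with constant $K$, and assume* (H$_R$)*. For all weights in $(0,1)$ and all steps in $[a,b]$,*
$$\|x_n\|^2\le\|x_0\|^2+KR^2\sum_{k<n}\frac{1-\alpha_k}{\alpha_k}.$$
2. *Let $E$ be a real $L_p$ space of dimension at least four, $2\le p<\infty$. Let $0<a<b$, $R>0$ and $\alpha,\varepsilon\in(0,1)$. There are a nonexpansive $T$ and an affine m-accretive $B$ such that, with $A=0$, condition* (H$_R$) *holds and $S_s$ has a fixed point for every $s>0$. Moreover, for $\alpha_n\equiv\alpha$, the steps $b,a,b,a,\dots$ and every $x_0$,*
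$$\lim_{n\to\infty}\frac{\|x_n\|^2}{n}\ge(1-\varepsilon)(p-1)R^2\,\frac{1-\alpha}{\alpha}.$$

*Proof.* For assertion 1, apply Lemma 1.3 with $x=x_k$, $y=S_{r_k}x_k$, $c=0$ and a fixed point $z$ of $S_{r_k}$ of norm at most $R$. Then sum over $k$.

For assertion 2, we may assume $R=1$ by scaling. Choose $\eta\in(0,\frac12]$ so small that $\mu=(1-\alpha)(1-\eta)$ satisfies
$$\frac{\mu}{1-\mu}\ge(1-\varepsilon)\frac{1-\alpha}{\alpha}.$$
Put $\theta=\mu/(2-\mu)\in(0,1)$ and $L=(1-\eta)/\eta\ge1$.

**Step 1. A planar mapping.** Let $X=\mathbb R^2$ with $\|y\|^p=\frac12(|y_1|^p+|y_2|^p)$. The vectors $\mathbf 1=(1,1)$ and $e=(1,-1)$ have norm one. Define
$$Uy=\left(\Big(\tfrac{1-\theta}2|y_1|^p+\tfrac{1+\theta}2|y_2|^p\Big)^{1/p},\ \Big(\tfrac{1+\theta}2|y_1|^p+\tfrac{1-\theta}2|y_2|^p\Big)^{1/p}\right).$$
Each coordinate of $Uy$ is a norm of $y$. The triangle inequality therefore gives
$$\|Uy-Uy'\|\le\|U(y-y')\|=\|y-y'\|.$$
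By Jensen's inequality, the mean of the coordinates of $Uy$ is at least that of $y$. Taylor's formula gives
$$U(t\mathbf 1+\zeta e)=\Big(t+\frac{(p-1)(1-\theta^2)\zeta^2}{2t}\Big)\mathbf 1-\theta\zeta e+O(t^{-2})\tag{2.5}$$
as $t\to\infty$, uniformly for bounded $\zeta$.

**Step 2. The operators.** Give $E_0=X\times X$ the norm defined by
$$\|(y,w)\|^p=\tfrac12\|y+Lw\|^p+\tfrac12\|y-Lw\|^p.$$
This space is isometric to $\ell_p^4$. Identify it with the span of four disjointly supported functions in $E$. There is a linear projection $P$ of norm one from $E$ onto $E_0$. The mapping $\Pi(y,w)=(y,0)$ on $E_0$ also has norm one.

Define $\Phi:E_0\to X$ by
$$\Phi(y,w)=\eta y+(1-\eta)\big(w+U(y-w)\big).$$
We check that $\Phi$ is nonexpansive. Let $\Delta y=y-y'$ and $\Delta w=w-w'$. Then
$$\Phi(y,w)-\Phi(y',w')=\eta(\Delta y+L\Delta w)+(1-\eta)\big(U(y-w)-U(y'-w')\big).$$
The function $\psi(\tau)=\|\Delta y+\tau\Delta w\|^p$ is convex, so
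$$\psi(-1)\le\frac{L-1}{2L}\psi(L)+\frac{L+1}{2L}\psi(-L).$$
Since $(1-\eta)(L+1)=L$, it follows that
$$\|\Phi(y,w)-\Phi(y',w')\|^p\le\eta\psi(L)+(1-\eta)\psi(-1)\le\tfrac12\psi(L)+\tfrac12\psi(-L)=\|(\Delta y,\Delta w)\|^p.$$

Choose $c_0,c_1$ so that the monotone function $c(s)=c_0+c_1s/(1+s)$ satisfies $c(a)=-1$ and $c(b)=1$. Writing $Px=(y,w)$, set
$$Tx=\big(\Phi(y,w+c_0e),0\big),\qquad Bx=x-\Pi Px-(0,c_1e).$$
Then $T$ is nonexpansive. The operator $B$ is the identity minus a nonexpansive mapping, so it is m-accretive. Direct computation gives
$$J_s(y,0)=\Big(y,\frac{s}{1+s}c_1e\Big),\qquad S_s(y,0)=\big(\Phi(y,c(s)e),0\big).$$
Since $U0=0$, the point $(c(s)e,0)$ is fixed by $S_s$ for every $s>0$. Its norm is at most one for $s\in[a,b]$.

**Step 3. The orbit.** Any two orbits stay a bounded distance apart, so we may choose the initial point. Take $x_0\in X\times\{0\}$. Then $x_n\in X\times\{0\}$ for all $n$, and $c(r_n)=(-1)^n$. Write
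$$x_n=(h_n+(-1)^ne,0),\qquad h_n=t_n\mathbf 1+\zeta_ne.$$
The iteration becomes
$$h_{n+1}=(1-\mu)h_n+\mu Uh_n+2(-1)^ne.$$
By Step 1, $\{t_n\}$ is nondecreasing. Put
$$\rho=1-\mu-\mu\theta=\frac{2-3\mu}{2-\mu}\in(-1,1),\qquad M=\frac3{1-|\rho|}.$$
As long as $|\zeta_n|\le M$, formula (2.5) gives
$$\zeta_{n+1}=\rho\zeta_n+2(-1)^n+O(t_n^{-2}),\tag{2.6}$$
$$t_{n+1}=t_n+\frac{\mu(p-1)(1-\theta^2)\zeta_n^2}{2t_n}+O(t_n^{-2}).\tag{2.7}$$

Take $\zeta_0=0$, and take $t_0$ so large that the error in (2.6) is at most one in absolute value. By induction, $|\zeta_n|\le M$ for all $n$. Also $|\zeta_n|+|\zeta_{n+1}|\ge1$, so $|\zeta_n|\ge\frac12$ infinitely often. If $t_0$ is large enough, (2.7) gives $t_{n+1}-t_n\ge c'/t_n$ at those indices, with a constant $c'>0$. Hence $t_n\to\infty$.

Since $|\rho|<1$, equation (2.6) now implies $\zeta_n+\frac{2}{1+\rho}(-1)^n\to0$. We have
$$\frac2{1+\rho}=\frac{2-\mu}{2(1-\mu)},\qquad1-\theta^2=\frac{4(1-\mu)}{(2-\mu)^2}.$$
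Therefore (2.7) yields
$$t_{n+1}^2-t_n^2\to(p-1)\frac{\mu}{1-\mu}.$$
As $\|x_n\|=t_n+O(1)$, the sequence $\|x_n\|^2/n$ has the same limit. The choice of $\eta$ completes the proof. □

Since $L_p$ satisfies (1.1) with $K=p-1$, the two assertions match.

**Corollary 2.5.** *Let $E$ be a real $L_p$ space of dimension at least four, $2\le p<\infty$, and let $\alpha_n\equiv\alpha\in(0,1)$. Taking the supremum over all problems satisfying* (H$_R$) *and all steps in $[a,b]$, we have*
$$\sup\ \limsup_{n\to\infty}\frac{\|x_n\|}{\sqrt n}=R\sqrt{\frac{(p-1)(1-\alpha)}{\alpha}}.$$

This value is the same however short the interval $[a,b]$ is.

## 3. Applications

We begin with Hilbert spaces, where two more positive statements hold. The first gives a square-root bound without assuming (H$_R$). The second shows that, for fixed weights, cancellation among the steps can restore convergence.

**Theorem 3.1.** *Let $E$ be a real Hilbert space, let $b<2\beta$, and let the weights be admissible. Suppose that $r\in[a,b]$ and $z_r\in\mathrm{Fix}(S_r)$.*

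1. *If $S_a$ and $S_b$ have fixed points, then there is a constant $C$ such that*
$$\|x_n-z_r\|^2\le\|x_0-z_r\|^2+C\sum_{k<n}|r_k-r|,\qquad\forall n\ge0.$$
*In particular, fixed points for the two extreme steps alone imply $\|x_n\|=O(\sqrt n)$.*
2. *If the series $\sum\lambda_n(r_n-r)$ converges and its tails $\tau_n=\sum_{k\ge n}\lambda_k(r_k-r)$ are square summable, then $\{x_n\}$ converges weakly to a fixed point of $S_r$.*

*Proof.* Let $s,\rho\in[a,b]$, $z_s\in\mathrm{Fix}(S_s)$ and $x\in E$. Put
$$y=J_\rho(x-\rho Ax),\quad v=\frac{x-y}{\rho},\qquad y_s=J_s(z_s-sAz_s),\quad v_s=\frac{z_s-y_s}{s},$$
and $m_s=\rho v-sv_s=(x-z_s)-(y-y_s)$. Since $v-Ax\in By$ and $v_s-Az_s\in By_s$,
$$\langle v-v_s,y-y_s\rangle\ge\beta\|Ax-Az_s\|^2-\langle Ax-Az_s,m_s\rangle\ge-\frac{\|m_s\|^2}{4\beta}.$$
Moreover, $\|S_\rho x-z_s\|=\|Ty-Ty_s\|\le\|y-y_s\|$, and
$$m_s=s(v-v_s)+(\rho-s)v=\rho(v-v_s)+(\rho-s)v_s.$$
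Put $\gamma=1-b/(2\beta)>0$. Expanding $\|x-z_s\|^2=\|(y-y_s)+m_s\|^2$, we obtain, both for $\xi=v$ and for $\xi=v_s$,
$$\|x-z_s\|^2-\|S_\rho x-z_s\|^2\ge\gamma\|m_s\|^2+2(\rho-s)\langle\xi,y-y_s\rangle.\tag{3.1}$$

For assertion 1, let $\rho\ne r$. Write $\rho=(1-\theta)r+\theta s$ with $s\in\{a,b\}$ and $\theta\in(0,1]$, and put $q=(1-\theta)z_r+\theta z_s$. Average the inequalities (3.1) for $r$ and $s$, with $\xi=v$ and weights $1-\theta$ and $\theta$. The terms $\langle v,y\rangle$ cancel. Discarding nonnegative terms, we get
$$\|x-q\|^2-\|S_\rho x-q\|^2\ge\theta(1-\theta)\Big(\gamma\|\rho v-rv_r\|^2-2(s-r)\langle v,y_r-y_s\rangle\Big)\ge-C_1\theta.$$
Here $C_1\ge0$ is independent of $x$ and $\rho$, since $\rho\in[a,b]$. Also $\|q-z_r\|^2\le\theta\|z_s-z_r\|^2$ and $\theta=|\rho-r|/|s-r|$. Lemma 1.3, with the origin moved to $z_r$, gives
$$\|x_{n+1}-z_r\|^2\le\|x_n-z_r\|^2+C|r_n-r|.$$
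This also holds when $r_n=r$. Summation proves the estimate, and the choice $r=a$ gives the last statement of assertion 1.

For assertion 2, let $\delta_n=r_n-r$. Use (3.1) with $s=r$, $\rho=r_n$, $\xi=v_r$ and $y-y_r=x-z_r-m_r$. Minimizing over $m_r$ gives
$$\|S_{r_n}x_n-z_r\|^2\le\|x_n-z_r\|^2-2\delta_n\langle v_r,x_n-z_r\rangle+\gamma^{-1}\|v_r\|^2\delta_n^2.$$
Set
$$V_n=\|x_n-z_r-\tau_nv_r\|^2-\tau_n^2\|v_r\|^2.$$
Since $\lambda_n\delta_n=\tau_n-\tau_{n+1}$, the identity for the squared norm of a convex combination yields
$$\begin{aligned}V_{n+1}-V_n&\le-\frac{\alpha_n}{\lambda_n}\|x_{n+1}-x_n\|^2-2\tau_{n+1}\langle v_r,x_{n+1}-x_n\rangle+\gamma^{-1}\|v_r\|^2\delta_n^2\\&\le-c\|x_{n+1}-x_n\|^2+C_2(\tau_n^2+\tau_{n+1}^2)\end{aligned}$$
for constants $c,C_2>0$. The sequence $\{V_n\}$ is bounded below, so it converges and $x_{n+1}-x_n\to0$. Consequently, $\|x_n-z_r\|$ converges for every $z_r\in\mathrm{Fix}(S_r)$. Since $\delta_n\to0$, estimate (1.3) gives $x_n-S_rx_n\to0$. The demiclosedness principle and Opial's lemma [2] finish the proof. □

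For instance, in a Hilbert space under (H), the steps $r_n=2+(-1)^n/(n+1)$ give weak convergence with every constant weight in $(0,1)$. By Theorem 2.2, they can give unbounded iterates with other admissible weights. The quantification over weights in that theorem is therefore essential. For fixed weights, we do not settle all the cases in which $\sum\lambda_n(r_n-r)$ converges conditionally.

Next, we consider the minimization and equilibrium algorithms of [14, Theorems 3.2 and 3.4]. The example in Theorem 2.1 already has the form of the minimization algorithm. For a bifunction $F$ on $\mathbb R^4$, the resolvent $T_r^Fx$ is the point $z$ satisfying $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y$.

**Corollary 3.2.** *Let the weights and steps be as in Theorem 2.1. There are a continuous monotone bifunction $F$ on $\mathbb R^4$, convex in its second argument and zero on the diagonal, and a firmly nonexpansive $T$, with the following properties. The equilibrium problem for $F$ has a solution, and $T$ and all $TT_s^F$, $s>0$, have fixed points. Nevertheless, every sequence*
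$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)TT_{r_n}^Fx_n$$
*satisfies $\|x_n\|\to\infty$.*

*Proof.* Take $T$ and $g$ from Theorem 2.1 and put $F(x,y)=g(y)-g(x)$. The equilibria are the minimizers of $g$, and $T_s^F=\mathrm{prox}_{sg}$. □

We close with an illustration that can be checked by hand. On Euclidean $\mathbb R^3$, let $A=0$ and $B=\partial g$, where
$$g(u,v,t)=\max\{4-u+v,0\},\qquad T(u,v,t)=\big(0,u,\sqrt{v^2+t^2}\big).$$
The mapping $T$ is nonexpansive. For $v\ge0$ and $\theta=\min\{r,2+v/2\}$,
$$S_r(0,v,t)=\big(0,\theta,\sqrt{(v-\theta)^2+t^2}\big).$$
Thus $S_r$ fixes $(0,\min\{r,4\},0)$, and the algorithm converges for every constant step.

Now take $\alpha_n=\frac12$, $x_0=(0,\frac43,0)$ and the steps $2,1,2,1,\dots$. The second coordinate alternates between $\frac43$ and $\frac53$. The third satisfies $t_{n+1}(t_{n+1}-t_n)=\frac19$, so $\frac19\le t_{n+1}^2-t_n^2\le\frac29$. Hence
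$$\frac{\sqrt n}{3}\le t_n\le\frac{\sqrt{2n}}{3},\qquad\forall n\ge0.$$
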